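# How Much Augmentation Does GNNQ Need? Exact Depth and Rule–Layer Trade-Offs for Tree-Shaped Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** GNNQ answers a tree-shaped conjunctive query over an incomplete knowledge graph (KG) by adding hyperedges for the matches of query fragments and running a hypergraph neural network, called an HRGCN. Its depth guarantee uses one rule for every fragment, and there can be exponentially many. We ask what a smaller set of rules achieves. For every finite set of projection-free tree-shaped rules and every monadic query closed under homomorphisms, we determine the least number of layers with which an HRGCN, with unrestricted aggregation and combination functions, captures the query on all KGs. This number is given by a peeling process and is attained without counting or negation. For unions of tree-shaped queries, it is computable in polynomial time. We then find the worst-case number of rules needed for self-join-free tree-shaped queries with $n$ binary atoms, under the assumptions of the GNNQ guarantee with fixed incompleteness $k\ge2$ and locality $s\ge1$. For the guaranteed $k(s+1)+1$ layers, the answer is $\Theta(n^2)$. Each further $k-1$ layers lower it by one step of the inverse Ackermann hierarchy: $\Theta(n\log n)$, $\Theta(n\log\log n)$, $\Theta(n\log^* n)$, and so on.

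**Keywords:** Query answering · Knowledge graphs · Graph neural networks · Homomorphism preservation

## 1 Introduction

A *knowledge graph* (KG) often lacks facts that are needed to match a query. A graph neural network can learn to compensate for such gaps, but it moves information by only one edge per layer, so long queries call for deep networks.

Pflueger, Tena Cucala, and Kostylev [12] reduce this depth by *augmentation*. Their system GNNQ turns connected fragments of a tree-shaped query into rules, adds a hyperedge for each match of a rule, and applies a *Hyper-Relational Graph Convolutional Network* (HRGCN). Suppose that the completion of KGs is monotonic, that a missing fact is determined within distance $s$, that an answer needs at most $k$ missing facts, and that some network without augmentation finds the intended answers. They prove that $k(s+1)+1$ layers then suffice, however large the query is.

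This theorem uses all fragments, of which there may be exponentially many. Its authors report that a subset often works better, and six of their nine benchmarks use only rules with at most four variables. Their theorem does not cover such *partial* augmentations. How many layers does a given set of rules require, and how many rules does a given number of layers require?

Measuring how far messages travel does not settle the first question. A network may see every constant of a match and still be unable to tell whether the pieces fit together. Conversely, counting and negation might let it infer a match that it cannot assemble from pieces. We show that the second effect never occurs for the rules of GNNQ, and we measure the first exactly.

1. *Exact Depth.* Take any finite set of projection-free tree-shaped rules and any monadic query closed under homomorphisms. An $L$-layer HRGCN captures the query if and only if the query is a finite union of trees and its minimal trees can be peeled away by the rules in $L$ rounds (Theorem 1). This extends the depth-preserving homomorphism preservation theorem of Wałęga and Cuenca Grau [15, 16] from single edges to arbitrary tree patterns.
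2. *Rules versus Layers.* For self-join-free tree-shaped queries and fixed $k\ge2$, $s\ge1$, and $L\ge k(s+1)+1$, we determine, up to a constant factor, the worst-case number of rules needed to handle all completions as above in $L$ layers (Theorem 2).
3. *Arity and Projection.* Tree-shaped rules with at most four variables save no layers on a self-join-free complete ternary tree, although they triple the reach of a layer (Corollary 2). If rules may project variables away, then Theorem 1 fails, and negation can save arbitrarily many layers (Proposition 1).

Our upper bounds refer to the general definition of HRGCNs in [12], which does not restrict the aggregation and combination functions. The lower bounds apply to every concrete choice of these functions.

## 2 Preliminaries

A *KG* is a finite set of unary and binary facts over a finite set $\mathrm{Pred}$ of predicates. A *role* is a binary predicate $R$ or its inverse $\bar R$, where $\bar R(a,b)$ stands for $R(b,a)$ and $\bar{\bar R}=R$. If $E(a,b)$ holds for a role $E$, then $b$ is an *$E$-neighbour* of $a$.

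A *tree* is a KG with a distinguished root whose binary facts form an undirected tree on its constants, without loops or parallel edges. As a building block, we also allow a single node with no facts. We identify a tree-shaped conjunctive query (*tree-CQ*) with the tree of its atoms, rooted at the answer variable. It is *self-join-free* if no predicate occurs twice. For a node $c$ of a tree $T$, we write $\mathrm{ch}(c)$ for its set of children and $T_c$ for the subtree rooted at $c$. If $c$ is not the root, then $\mathrm{par}(c)$ is its parent and $E_c$ is the role with $E_c(\mathrm{par}(c),c)$. Height is counted in edges.

We write $T\to(\mathcal K,a)$ if some homomorphism from $T$ to $\mathcal K$ sends the root to $a$, and $T\to T'$ if one sends root to root. Two trees are *equivalent* if each maps to the other. A tree is a *core* if all its root-preserving endomorphisms are automorphisms. Every tree is equivalent to a core subtree.

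A (monadic) *query* $Q$ assigns to each KG $\mathcal K$ a set $Q(\mathcal K)$ of its constants. It is *closed under homomorphisms* if $g(Q(\mathcal K))\subseteq Q(\mathcal K')$ for each homomorphism $g\colon\mathcal K\to\mathcal K'$. A *basis* of $Q$ is a finite set of core trees, none mapping to another, such that $a\in Q(\mathcal K)$ if and only if $T\to(\mathcal K,a)$ for some member $T$. A finite union of tree-CQs has a basis, obtained by dropping redundant disjuncts and taking cores. The basis is unique up to isomorphism [14].

## 3 Partial Augmentation of Knowledge Graphs

A *rule* has the form $H(z_0,\dots,z_r)\leftarrow F$, where $H$ is a fresh predicate, $r\ge1$, and $F$ is a tree with root $z_0$ and nodes $z_0,\dots,z_r$. Rules are thus tree-shaped and projection-free, and we identify them with their bodies. For a tree-CQ $q$, the set $\mathcal R_q$ of [12] consists of the connected sub-conjunctions of $q$ of height at least 2, each rooted at its topmost variable.

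The *patterns* of a finite rule set $\mathcal R$ are its rules together with the *edge patterns* $E(z_0,z_1)$ for all roles $E$. The next definition merges the augmentation, the encoding, and the network of [12].

**Definition 1.** *An $L$-layer* HRGCN over $\mathcal R$*, for $L\ge1$, assigns real vectors $\mathbf f^0(a),\dots,\mathbf f^L(a)$ to each constant $a$ of a KG $\mathcal K$. The vector $\mathbf f^0(a)$ encodes the unary predicates of $a$, and*
$$\mathbf f^{\ell+1}(a)=\mathrm{Comb}^{\ell+1}\big(\mathbf f^\ell(a),\mathrm{Aggr}^{\ell+1}(\mathcal M^\ell(a))\big).$$
*The multiset $\mathcal M^\ell(a)$ has one tuple $(F,\mathbf f^\ell(g(z_1)),\dots,\mathbf f^\ell(g(z_r)))$ for each pattern $F$ and each homomorphism $g\colon F\to\mathcal K$ with $g(z_0)=a$. The HRGCN* captures *$Q$ if $Q(\mathcal K)=\{a\mid \mathrm{Cls}(\mathbf f^L(a))=1\}$ for all $\mathcal K$. The functions $\mathrm{Aggr}^\ell$, $\mathrm{Comb}^\ell$, and $\mathrm{Cls}$ are arbitrary.*

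An *RGCN* is an HRGCN over the empty rule set. The direct way to capture a query is to assemble it from patterns.

**Definition 2.** *A tree is* 0-layered *over $\mathcal R$ if it has one node. It is* $(\ell+1)$-layered *if it is obtained by merging the roots of an $\ell$-layered tree and finitely many further trees, each of which is a pattern with an $\ell$-layered tree attached at every non-root node.*

Easy inductions give the following properties. An $\ell$-layered tree is $(\ell+1)$-layered. Merging the roots of $\ell$-layered trees gives an $\ell$-layered tree. A tree of height at most $\ell$ is $\ell$-layered. Finally,

$(\dagger)$ attaching $j$-layered trees at nodes of an $i$-layered tree gives an $(i+j)$-layered tree.

*Example 1.* Let $q(x)=\exists y,y_1,y_2.\ \mathit{employs}(x,y)\wedge \mathit{wrote}(y,y_1)\wedge \mathit{won}(y,y_2)$, and let $\mathcal R$ consist of the two paths from $x$ to $y_1$ and to $y_2$. Then $q$ is 2-layered but not 1-layered. After one layer, a candidate answer has received messages about every constant in a match. These messages do not say whether the writer and the winner are the same employee.

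## 4 Exact Depth of a Partial Augmentation

Fix a finite rule set $\mathcal R$. In Sect. 4.1 we state the characterisation and prove its upper bound. In Sect. 4.2 we describe trees by tables of degrees. In Sect. 4.3 we use one such table to prove the lower bound.

### 4.1 Peeling of Trees

**Definition 3.** *The* peeling *of a tree $T$ is the following sequence $S_0\supseteq S_1\supseteq\cdots$. The set $S_0$ consists of all non-root nodes. A node $c\in S_\ell$ is* covered in round $\ell+1$ *if there are*

- *a pattern $F$ and a homomorphism $g\colon F\to T$ with $g(z_0)=\mathrm{par}(c)$, and*
- *a map $\iota$ from $\{\mathrm{par}(c)\}\cup(S_\ell\cap T_c)$ to the nodes of $F$ that sends $\mathrm{par}(c)$ to $z_0$, sends children to children, and satisfies $g\circ\iota=\mathrm{id}$.*

*The set $S_{\ell+1}$ is obtained from $S_\ell$ by deleting these nodes and their descendants. We write $\mathrm{peel}_{\mathcal R}(T)$ for the least $\ell$ with $S_\ell=\emptyset$.*

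In words, a branch is deleted once a single pattern contains all that is left of it, provided that the whole pattern maps into $T$. The edge patterns cover all current leaves, so the process ends. The parent of a node in $S_\ell$ is always the root or a member of $S_\ell$.

*Example 2.* In Example 1, the first round covers $y_1$ and $y_2$. It does not cover $y$, since no pattern contains both edges below $y$. Hence $S_1=\{y\}$ and $\mathrm{peel}_{\mathcal R}(q)=2$.

**Theorem 1.** *Let $\mathcal R$ be a finite set of projection-free tree-shaped rules, let $Q$ be a query closed under homomorphisms, and let $L\ge1$. The following are equivalent.*

1. *Some $L$-layer HRGCN over $\mathcal R$ captures $Q$.*
2. *$Q$ has a basis, and $\mathrm{peel}_{\mathcal R}(T)\le L$ for each tree $T$ in it.*
3. *$Q$ is a finite union of tree-CQs that are $L$-layered over $\mathcal R$.*

The rules need not be fragments of $Q$, and both the rules and $Q$ may have self-joins. We begin with the upper bound.

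**Lemma 1.** *If $\mathrm{peel}_{\mathcal R}(T)\le L$, then $T$ is equivalent to an $L$-layered tree.*

*Proof.* Let $B_c$ be $T_c$ together with the fact $E_c(\mathrm{par}(c),c)$, rooted at $\mathrm{par}(c)$. By induction on $\ell$, we construct for each $c$ covered in round $\ell+1$ an $(\ell+1)$-layered tree $\phi_c$ with
$$B_c\to\phi_c\to(T,\mathrm{par}(c)).$$

Take $F$, $g$, and $\iota$ as in Definition 3. If $v\in S_\ell\cap T_c$ has a child $d\notin S_\ell$, then $d$ was itself covered in an earlier round, since its ancestors have not been deleted. Obtain $\phi_c$ from $F$ by attaching at $\iota(v)$, for each $v\in S_\ell\cap T_c$, the unary facts of $v$ and the trees $\phi_d$ for all such $d$. By the induction hypothesis, $\iota$ extends to the first homomorphism and $g$ extends to the second.

Every child $c$ of the root is covered by round $L$. Merging the roots of these $\phi_c$ and adding the unary facts of the root gives the required tree. ∎

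### 4.2 Degree Tables

**Definition 4.** *A* degree table *consists of a finite set of* states*, a set of unary predicates labelling each state, and integers $m(p,E,p')\ge0$, for all states $p,p'$ and roles $E$, such that $m(p,E,p')>0$ if and only if $m(p',\bar E,p)>0$.*

The entry $m(p,E,p')$ prescribes how many $E$-neighbours in state $p'$ a constant in state $p$ should have. The entries for the two directions are otherwise unrelated, so there may be no finite KG that obeys the table everywhere. We only need one that obeys it near the root.

An HRGCN can be run on a table. Let $\mathbf f^0(p)$ encode the label of $p$. To form $\mathcal M^\ell(p)$, take each pattern $F$ and each map $\kappa$ from its nodes to states that respects unary facts and has $\kappa(z_0)=p$. Include $(F,\mathbf f^\ell(\kappa(z_1)),\dots,\mathbf f^\ell(\kappa(z_r)))$ with multiplicity
$$\prod_{z\ne z_0}m\big(\kappa(\mathrm{par}(z)),E_z,\kappa(z)\big).\tag{1}$$

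Let $N\ge2$ be an upper bound on the number of nodes of a pattern.

**Lemma 2.** *Let $p$ be a state with a nonempty label or a positive entry, and let $D\ge LN$. There is a tree $U$ of height at most $D$, with a state assigned to each node and $p$ assigned to the root, such that:*

1. *each node has the label of its state, and each binary fact corresponds to a positive entry;*
2. *each node of depth less than $D$ has exactly the prescribed numbers of neighbours;*
3. *every $L$-layer HRGCN over $\mathcal R$ computes $\mathbf f^L(p)$ at the root of $U$.*

*Proof.* Grow $U$ from the root to depth $D$, giving each node fresh children in the prescribed numbers, with one exception. A node created as an $E$-neighbour of a node in state $p'$ receives one fewer $\bar E$-neighbour in state $p'$, because its parent already is one. The relevant entry is positive by Definition 4. This gives the first two properties.

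Let $a$ have depth at most $D-N$. Choosing images from the root of $F$ downwards shows that (1) counts the homomorphisms $F\to(U,a)$ that induce the state map $\kappa$. By induction on $\ell$, a node of depth at most $D-\ell N$ therefore has the same vector in layer $\ell$ as its state. ∎

We call $U$ an *unfolding* of $p$.

**Lemma 3.** *If $Q$ is closed under homomorphisms and captured by an HRGCN over $\mathcal R$, then $Q$ has a basis.*

*Proof.* Let the HRGCN have $L$ layers. A KG $\mathcal K$ is itself a table, with its constants as states and entries in $\{0,1\}$, and the run on this table is the run on $\mathcal K$. Let $a\in Q(\mathcal K)$, and let $U$ be the unfolding of $a$ with $D=LN$. By Lemma 2, the root of $U$ is in $Q(U)$, and $U\to(\mathcal K,a)$.

By closure under homomorphisms, $Q$ is thus the union of all trees $U$ of height at most $LN$ whose root is in $Q(U)$. Up to equivalence, there are finitely many trees of bounded height, as one sees by removing duplicate branches from the leaves upwards. ∎

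### 4.3 Indistinguishable Knowledge Graphs

Fix a core tree $T$. We construct a table in which a network learns nothing about a branch of $T$ until the peeling deletes it.

The states are the pairs $(v,\sigma)$, where $v$ is a node of $T$ and $\sigma\in\{0,\dots,N\}^{\mathrm{ch}(v)}$. Such a state is labelled by the unary predicates of $v$. We call $\sigma$ *bad* if some coordinate is 0, and *good* otherwise. In particular, the empty tuple of a leaf is good. The intended meaning of $\sigma_c=0$ is that the branch through $c$ is absent.

We use two sequences of weights on $\{0,\dots,N\}$:
$$w(0)=-N,\quad w(1)=\dots=w(N)=1,\qquad\quad \Delta(j)=(-1)^j\binom Nj .$$
They satisfy
$$\sum_j w(j)=0,\qquad \sum_j\Delta(j)P(j)=0\ \text{ for each polynomial $P$ of degree less than $N$}.\tag{2}$$
For a tuple $\tau$, let $w(\tau)=\prod_d w(\tau_d)$. Square brackets denote the 0–1 value of a condition.

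Let $M$ be an integer larger than $2^N$ and all numbers $N|w(\tau)|$. For each node $c$ with parent $v$, and all states $(v,\sigma)$ and $(c,\tau)$, put
$$m\big((v,\sigma),E_c,(c,\tau)\big)=M\,[\tau\text{ bad}]+\sigma_c\,w(\tau),\tag{3}$$
$$m\big((c,\tau),\bar E_c,(v,\sigma)\big)=M\,[\sigma_c\ne0]+\Delta(\sigma_c)\,[\tau\text{ bad}].\tag{4}$$
All other entries are 0. If $\sigma_c=0$ and $\tau$ is good, then (3) and (4) both vanish. In the other three cases both are positive, since $w(\tau)=1$ for good $\tau$ and $\Delta(0)=1$. So this is a degree table.

The weights $w$ will hide $\sigma_c$ from a pattern that descends through $c$ but omits a branch. The weights $\Delta$ will ensure that a pattern gains nothing by turning back towards the root.

**Lemma 4.** *For every HRGCN over $\mathcal R$, every layer $\ell$, and every $c\in S_\ell$ with parent $v$, the vector $\mathbf f^\ell(v,\sigma)$ does not depend on $\sigma_c$.*

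*Proof.* For $\ell=0$, the vector depends only on $v$. Assume the statement for $\ell$, and consider the multiplicity of a tuple $(F,\mathbf y_1,\dots,\mathbf y_r)$ in $\mathcal M^\ell(v,\sigma)$.

If a state map has nonzero weight (1), then its first components form a homomorphism $g\colon F\to T$ with $g(z_0)=v$. Fix such a $g$. Its contribution to the multiplicity is $W_{z_0}(\sigma)$, where, for each node $z$ of $F$ and each child $z'$ of $z$,
$$W_z(\sigma)=I_z(\sigma)\prod_{z'\in\mathrm{ch}(z)}V_{z'}(\sigma),\qquad V_{z'}(\sigma)=\sum_\tau m\big((g(z),\sigma),E_{z'},(g(z'),\tau)\big)\,W_{z'}(\tau).$$
Here $I_{z_0}=1$, and $I_{z_i}(\sigma)=[\mathbf f^\ell(g(z_i),\sigma)=\mathbf y_i]$ for $i\ge1$. By the induction hypothesis, no $I_z$ depends on a coordinate in $S_\ell$.

Call $z'$ *descending* if $g(z')$ is a child of $g(z)$, and *ascending* if it is the parent of $g(z)$. If $z'$ is descending and $g(z')=c$, then (3) gives
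$$V_{z'}(\sigma)=\text{const}+\beta_{z'}\,\sigma_c,\qquad\text{where }\ \beta_{z'}=\sum_\tau w(\tau)W_{z'}(\tau).$$
If $z'$ is ascending and $g(z)=c$, then (4) gives
$$V_{z'}(\sigma)=\text{const}+\gamma_{z'}\,[\sigma\text{ bad}],\qquad\text{where }\ \gamma_{z'}=\sum_\tau\Delta(\tau_c)W_{z'}(\tau).$$
We prove two claims, each by induction from the leaves of $F$ upwards.

*Claim A. If $z'$ is an ascending child of $z$ and $g(z)=c\in S_\ell$, then $V_{z'}$ is constant.*

Consider the factors of $W_{z'}(\tau)$ as functions of $\tau_c$. The factor $I_{z'}$ does not depend on $\tau_c$. If $z'$ has ascending children, then $g(z')=\mathrm{par}(c)$ is not the root and so lies in $S_\ell$. Their factors are then constant by induction. The factor of a descending child is affine in $\tau_c$, possibly with slope 0.

Since $z'$ has fewer than $N$ children, $W_{z'}(\tau)$ is a polynomial of degree less than $N$ in $\tau_c$ once the other coordinates are fixed. By (2), $\gamma_{z'}=0$.

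*Claim B. If $z'$ is descending, $g(z')=c\in S_\ell$, and $\beta_{z'}\ne0$, then some map $\iota$ from $S_\ell\cap T_c$ to the nodes of $F$ sends $c$ to $z'$, sends children to children, and satisfies $g\circ\iota=\mathrm{id}$.*

Let $d\in S_\ell$ be a child of $c$. The function $W_{z'}(\tau)$ depends on $\tau_d$, since otherwise summing over $\tau_d$ would give $\beta_{z'}=0$ by (2). The factor $I_{z'}$ does not depend on $\tau_d$, and the factors of ascending children are constant by Claim A. Hence $z'$ has a descending child $z''$ with $g(z'')=d$ and $\beta_{z''}\ne0$. Induction gives a map on $S_\ell\cap T_d$. These maps, for all such $d$, together with $c\mapsto z'$, form $\iota$.

Now let $c\in S_{\ell+1}$ be a child of $v$. Then $v$ is the root or lies in $S_\ell$, so any ascending children of $z_0$ contribute constant factors by Claim A. Each descending child $z'$ of $z_0$ with $g(z')=c$ has $\beta_{z'}=0$, since otherwise Claim B would show that $c$ is covered in round $\ell+1$. So $W_{z_0}(\sigma)$ does not depend on $\sigma_c$.

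This holds for all $F$, $g$, and $\mathbf y_1,\dots,\mathbf y_r$, so $\mathcal M^\ell(v,\sigma)$ does not depend on $\sigma_c$. Neither does $\mathbf f^\ell(v,\sigma)$, because $c\in S_\ell$. The statement for $\ell+1$ follows. ∎

**Lemma 5.** *If $T$ is a core and $\mathrm{peel}_{\mathcal R}(T)>L\ge1$, then there are trees $U^+$ and $U^-$ with*
$$T\to U^+,\qquad U^-\to T,\qquad T\not\to U^-$$
*such that every $L$-layer HRGCN over $\mathcal R$ computes the same vector at their roots.*

*Proof.* The nonempty set $S_L$ contains a child $c$ of the root $o$. Let $p^+=(o,\mathbf 1)$, where $\mathbf 1$ is the all-ones tuple, and obtain $p^-$ by changing coordinate $c$ to 0. As $c\in S_1$, it is not a leaf and so has a bad tuple. By (3), both $p^+$ and $p^-$ have positive entries.

Let $U^+$ and $U^-$ be their unfoldings, with $D$ at least $LN$ and at least the height of $T$. By Lemmas 2 and 4, the two roots receive the same vector.

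We have $m((v,\mathbf 1),E_d,(d,\mathbf 1))=1$ whenever $d$ is a child of $v$. Hence $T$ can be mapped into $U^+$ from the root downwards. Taking the first component of each state gives a homomorphism $\pi\colon U^-\to T$.

Suppose that $g\colon T\to U^-$ is a root-preserving homomorphism. Since $T$ is a core, $\pi\circ g$ is an automorphism. After composing $g$ with its inverse, we may assume that $\pi\circ g=\mathrm{id}$. We show, from the leaves upwards, that the tuple $\sigma$ in the state of each $g(v)$ is good. For every child $d$ of $v$, the node $g(d)$ is an $E_d$-neighbour of $g(v)$ in a state $(d,\tau)$ with $\tau$ good. The corresponding entry (3) equals $\sigma_d$, so $\sigma_d>0$. At the root, this contradicts the choice of $p^-$. ∎

*Proof of Theorem 1.* (1 ⇒ 2) By Lemma 3, $Q$ has a basis. Suppose that a member $T$ has $\mathrm{peel}_{\mathcal R}(T)>L$, and take $U^+$ and $U^-$ from Lemma 5. The root of $U^+$ is an answer to $Q$, so the network accepts both roots. Thus $T'\to U^-$ for some member $T'$ of the basis. Then $T'\to T$, so $T'=T$, which contradicts $T\not\to U^-$.

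(2 ⇒ 3) This is Lemma 1.

(3 ⇒ 1) In layer $\ell$, keep one bit for each $\ell$-layered tree used in building the disjuncts, stating whether that tree matches at the current constant. A pattern with attached trees matches if and only if $\mathcal M^\ell(a)$ has a tuple for that pattern with the required bits set. Merging roots corresponds to conjunction, and $\mathrm{Cls}$ takes the final disjunction. Finitely many bits fit in one real coordinate, so the dimensions of the vectors are immaterial. ∎

**Corollary 1.** *Given $\mathcal R$ and a finite union $Q$ of tree-CQs, the least number of layers of an HRGCN over $\mathcal R$ that captures $Q$ is computable in polynomial time.*

*Proof.* Homomorphisms from trees can be tested by dynamic programming. We compute a core by deleting a leaf for as long as the tree maps into the remainder, and so obtain the basis.

To carry out round $\ell+1$, call a pair $(z,v)$ of a pattern node and a node $v\in S_\ell$ *full* if two conditions hold: $F_z\to(T,v)$, and the children $d\in S_\ell$ of $v$ can be assigned distinct children $z'$ of $z$ with $E_{z'}=E_d$ and $(z',d)$ full. Full pairs can be computed bottom-up by bipartite matching. A node $c$ is covered if and only if, for some pattern $F$ with $F\to(T,\mathrm{par}(c))$, the root of $F$ has a child $z$ with $E_z=E_c$ and $(z,c)$ full. There are at most as many rounds as nodes. ∎

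## 5 Trade-Off between Rules and Layers

In GNNQ, the completion of KGs is hidden, so the rules must be chosen from the query alone. We recall the assumptions of [12].

A *completion function* maps each KG $\mathcal K$ to a KG $\mathcal K^*\supseteq\mathcal K$ with the same constants. For a tree-CQ $q$, the *goal query* $Q^*$ returns on $\mathcal K$ the answers to $q$ over $\mathcal K^*$.

**Definition 5.** *A completion function is* $(k,s)$-admissible *for $q$ if some RGCN captures $Q^*$ and the function is*

- monotonic: *each homomorphism $\mathcal K_1\to\mathcal K_2$ is also a homomorphism $\mathcal K_1^*\to\mathcal K_2^*$;*
- $s$-local: *each $\alpha\in\mathcal K^*$ belongs to $\mathcal K_\alpha^*$ for some $\mathcal K_\alpha\subseteq\mathcal K$ in which every constant is within distance $s$ of every constant of $\alpha$;*
- $k$-incomplete: *each answer to $q$ over $\mathcal K^*$ has a match that uses at most $k$ facts outside $\mathcal K$.*

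*A set $\mathcal R\subseteq\mathcal R_q$ is* $(k,s,L)$-sufficient *if, for every $\mathrm{Pred}$ containing the predicates of $q$ and every $(k,s)$-admissible completion function over $\mathrm{Pred}$, some $L$-layer HRGCN over $\mathcal R$ captures $Q^*$.*

The theorem of [12] says that $\mathcal R_q$ is sufficient for $L=k(s+1)+1$. This set has $2^{n-1}-1$ rules already when $q$ is one edge followed by $n-1$ leaves.

Put $\lambda_1(n)=n$. For $t\ge2$, let $\lambda_t$ be the function $\lambda(t,\cdot)$ of the inverse Ackermann hierarchy in [3], so that $\lambda_2$, $\lambda_3$, and $\lambda_4$ grow as $\log n$, $\log\log n$, and $\log^*n$. Each $\lambda_t$ tends to infinity, and it changes by at most a constant factor when its argument does. We use two results of Alon and Schieber, both trivial for $t=1$.

**Fact 1** ([3, Sects. 3 and 2.2]). *Fix $t\ge1$.*

*(a) Every rooted tree with $n$ edges has a set of $O(n\lambda_t(n))$ downward paths such that every downward path is a concatenation of at most $t$ of them.*

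*(b) If every interval of $\{1,\dots,n\}$ is a union of at most $t$ members of a family of sets, then the family has $\Omega(n\lambda_t(n))$ members.*

**Theorem 2.** *Fix $k\ge2$, $s\ge1$, and $L\ge k(s+1)+1$, and let*
$$t=\left\lfloor\frac{L-ks-2}{k-1}\right\rfloor .$$
*Every self-join-free tree-CQ with $n$ binary atoms has a $(k,s,L)$-sufficient set of $O(n\lambda_t(n))$ rules. For the self-join-free directed path with $n$ atoms, every $(k,s,L)$-sufficient set has $\Omega(n\lambda_t(n))$ rules.*

**Table 1.** Worst-case number of rules in Theorem 2, where $L_0=k(s+1)+1$. Each bound holds until the next threshold is reached.

| Layers | $L_0$ | $L_0+(k-1)$ | $L_0+2(k-1)$ | $L_0+3(k-1)$ |
|---|---|---|---|---|
| Rules | $\Theta(n^2)$ | $\Theta(n\log n)$ | $\Theta(n\log\log n)$ | $\Theta(n\log^*n)$ |

*Proof of the upper bound.* Let $\mathcal R$ consist of the following fragments of $q$:

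- for each non-root variable $c$, the branch formed by $q_c$ and the edge above $c$;
- all paths starting at the root;
- the paths given by Fact 1(a).

Paths contain only binary atoms. We omit fragments of height 1, which are 1-layered anyway. Then $|\mathcal R|=O(n\lambda_t(n))$, and every downward path of $q$ is $t$-layered.

Take an admissible completion function. By monotonicity, $Q^*$ is closed under homomorphisms, so it has a basis by Lemma 3. For each member $T$, we construct an $L$-layered tree $\phi$ such that $\phi\to T$ and every answer to $\phi$ is an answer to $Q^*$. Then $Q^*$ is the union of these trees, and Theorem 1 applies.

Choose a root-preserving match $\mu$ of $q$ in $T^*$ that uses at most $k$ facts outside $T$. Let $X$ be the set of atoms mapped to these facts. As $q$ is self-join-free, $|X|\le k$. For $\alpha\in X$, let $T_\alpha\subseteq T$ be given by locality for $\mu(\alpha)$. It is connected, hence a tree, and has height at most $s$ when rooted at any constant of $\mu(\alpha)$.

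Obtain $\phi$ from $q$ by replacing each $\alpha\in X$ with a fresh copy of $T_\alpha$, identifying each variable $y$ of $\alpha$ with the copy of $\mu(y)$. This may merge the two variables of $\alpha$, but the result is always a tree, and $\phi\to T$. A match of $\phi$ in a KG $\mathcal K$ restricts to homomorphisms $T_\alpha\to\mathcal K$. By monotonicity, these are also homomorphisms $T_\alpha^*\to\mathcal K^*$. So the match yields a match of $q$ in $\mathcal K^*$.

It remains to count layers. For a variable $v$ of $q$, let $\phi_v$ be the part of $\phi$ arising from $q_v$, and let $j(v)$ be the number of atoms of $X$ in $q_v$. If $j(v)=0$, then $\phi_v$ is 1-layered by the branch rules.

Call $v$ a *junction* if $j(v)\ge1$ and $j(c)<j(v)$ for all children $c$. If $j(v)\ge1$, then following children with the same value of $j$ leads to a junction $v^\circ$, possibly $v$ itself. All atoms of $X$ in $q_v$ lie in $q_{v^\circ}$. Thus $\phi_v$ is the path from $v$ to $v^\circ$, with $\phi_{v^\circ}$ attached at its end and 1-layered trees attached elsewhere.

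Let $b(j)=js+(j-1)t+1$. We show by induction on $j\ge1$ that $\phi_v$ is $b(j)$-layered for each junction $v$ with $j(v)=j$. Let $c$ be a child of $v$, so that $j(c)\le j-1$. By induction and $(\dagger)$, the tree $\phi_c$ is $((j-1)(s+t)+1)$-layered; this includes the case $j(c)=0$. There are two cases for the edge above $c$.

- If it is in $X$, then its replacement adds at most $s$ layers, for a total of $b(j)$.
- If it is not in $X$, then it can be included in the branch rule for $c$ when $j(c)=0$, and in the downward path to $c^\circ$ otherwise. The bound $(j-1)(s+t)+1\le b(j)$ is unchanged.

The replacement of a unary atom at $v$ needs at most $s\le b(j)$ layers. This completes the induction.

Finally, if $X\neq\emptyset$, then the path from the root $x$ to $x^\circ$ is 1-layered. So $\phi$ needs at most $1+b(k)=ks+(k-1)t+2\le L$ layers. ∎

*Proof of the lower bound.* Let $q$ have the atoms $R_i(x_{i-1},x_i)$ for $1\le i\le n$ and answer variable $x_0$. Let $\mathcal R\subseteq\mathcal R_q$ be sufficient. Each rule corresponds to an interval of indices. Let $\mathcal I$ consist of these intervals and the $n$ singletons. Call a pair $i<i'$ of even numbers in $[2,n-1]$ *far* if $[i+1,i'-1]$ is not a union of at most $t$ members of $\mathcal I$.

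We first show that there is no chain $i_1<\dots<i_k$ whose consecutive pairs are all far. Given such a chain, take a fresh binary predicate $P$. Let $\mathcal K^*$ extend $\mathcal K$ with $R_{i_1}(a,b),\dots,R_{i_k}(a,b)$ whenever $\mathcal K$ has a directed $P$-walk of length $s$ from $a$ to $b$. This function is monotonic, $s$-local, and $k$-incomplete. Its goal query is the union of the $2^k$ paths obtained from $q$ by replacing some of the atoms $R_{i_j}$ with $P$-paths of length $s$. An RGCN captures this union, so the function is admissible.

Let $T$ be the path in which all $k$ atoms are replaced. It is a core, and none of the other paths maps to it, so it belongs to the basis. Each round of its peeling deletes a final segment of the remaining path, and this segment is covered by one pattern. A rule that maps into $T$ avoids the indices $i_1,\dots,i_k$. So each round deletes either one $P$-edge, or edges whose indices lie in one member of $\mathcal I$ that avoids $i_1,\dots,i_k$.

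The $P$-edges therefore take $ks$ rounds. Each of the $k-1$ inner gaps takes at least $t+1$ rounds, and each of the two nonempty outer gaps takes at least one. Hence
$$\mathrm{peel}_{\mathcal R}(T)\ge ks+(k-1)(t+1)+2>L,$$
which contradicts Theorem 1.

We now use the classical colouring by longest chains. Colour each even $i\in[2,n-1]$ by the number of elements in a longest chain of far pairs ending at $i$. There are at most $k-1$ colours, and the two members of a far pair have different colours. So there are even numbers $e_0<\dots<e_{n'}$, with $n'=\Omega(n)$, no two of which are far.

Intersect the members of $\mathcal I$ with $Y=\{e_1-1,\dots,e_{n'}-1\}$. Every interval of the ordered set $Y$ has the form $Y\cap[e_i+1,e_j-1]$ with $i<j$, so it is a union of at most $t$ of these intersections. By Fact 1(b), $|\mathcal I|=\Omega(n\lambda_t(n))$. Since $|\mathcal R|\ge|\mathcal I|-n$ and $\lambda_t$ tends to infinity, the same bound holds for $|\mathcal R|$. ∎

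## 6 Effects of Arity and Projection

The number of facts produced by a rule can grow exponentially with its arity. Two obvious remedies are to bound the arity and to project variables away.

### 6.1 Rules of Bounded Arity

**Corollary 2.** *Let $q$ be a core tree-CQ with at least one edge, let $r\ge2$, and let $\mathcal R$ consist of all rules of $\mathcal R_q$ with at most $r$ variables. Consider the process that deletes, in each round, every non-root node whose remaining subtree has fewer than $r$ nodes. The least number of layers needed to capture $q$ over $\mathcal R$ equals the number of rounds until only the root remains. No set of projection-free tree-shaped rules with at most $r$ variables does better.*

*Proof.* The map $\iota$ in Definition 3 is injective. So, with any rules of at most $r$ variables, a covered node $c$ satisfies $|S_\ell\cap q_c|<r$. Conversely, if this inequality holds, then the binary atoms on $\{\mathrm{par}(c)\}\cup(S_\ell\cap q_c)$ form a pattern of $\mathcal R$ that covers $c$. Thus the process is the peeling for $\mathcal R$. By induction on $\ell$, its sets $S_\ell$ are contained in those of any other rule set of arity at most $r$. Now apply Theorem 1. ∎

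For $r=4$, the value used for the WatDiv benchmarks of [12], consider self-join-free queries of height $h$. A path needs $\lceil h/3\rceil$ layers and a complete binary tree needs $\lceil h/2\rceil$. A complete ternary tree needs $h$ layers, as many as without augmentation. In all three cases, messages from the entire match reach the answer within $\lceil h/3\rceil$ layers.

### 6.2 Rules with Projection

Suppose that a rule head may omit variables of the body. Messages then carry only the vectors of head variables, and layered trees may have attachments only at head variables. Write $R^d(x,y)$ if there is a directed $R$-walk of length $d$ from $x$ to $y$. The next result rescales an example of Afrati on query determinacy [2].

**Proposition 1.** *Let $d\ge1$, and consider the rules $H_1(x,y)\leftarrow R^{4d}(x,y)$ and $H_2(x,y)\leftarrow R^{3d}(y,x)$. The query $\exists y.\,R^{5d}(x,y)$ is captured by a 3-layer HRGCN over these rules, but it is not a union of $d$-layered trees.*

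*Proof.* The query is equivalent to
$$\exists z.\ H_1(x,z)\wedge\forall z'.\big(H_2(z,z')\rightarrow\exists y.\,H_1(z',y)\big),$$
which can be evaluated in three layers. Indeed, given a walk of length $5d$ from $x$, choose $z$ at position $4d$. Every $z'$ with $H_2(z,z')$ then starts a walk of length $4d$. Conversely, if the formula holds, apply it to the node $z'$ at position $d$ of the walk from $x$ to $z$.

If the query is a union of layered trees, then one of them is equivalent to the directed path of length $5d$. This tree has a directed path of that length from its root, and no longer one. The path cannot enter a body of $H_2$, whose edges point towards the root. It cannot leave a body of $H_1$, or end in it, before the last node of that body. So it consists of single edges and at most one whole body of $H_1$. It therefore passes through at least $d+1$ nested patterns. ∎

Theorem 1 thus depends on a design choice of GNNQ, namely that a hyperedge lists every constant of a match.

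## 7 Related Work

*Preservation Theorems.* Rossman proved homomorphism preservation for first-order logic on finite structures, and a rank-preserving version on arbitrary structures [13]. Abramsky and Reggio developed resource-preserving versions for further logics [1]. Building on the link between GNNs and graded modal logic [5], Wałęga and Cuenca Grau showed that an $L$-layer GNN classifier closed under homomorphisms is definable in existential-positive modal logic at depth $L$ [15, 16]. Up to the choice of signature, this is the case $\mathcal R=\emptyset$ of Theorem 1, and Lemma 3 follows their unravelling argument. That argument preserves depth because a tree of height $L$ is $L$-layered. With rules, the part of a KG within reach of $L$ layers need not be $L$-layered, which is why Sect. 4.3 is needed.

*Networks over Patterns.* Pattern counts have been used as initial features [4]. Deep homomorphism networks aggregate over pattern matches in every layer [10], and their logical expressiveness is studied in [8]. We instead fix the patterns and ask for the exact depth of a given query. Our lower bound uses only that a new vector is a function of the old vector and the multiset $\mathcal M^\ell$, so it also applies to deep homomorphism networks with tree patterns.

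*Counting and Determinacy.* Ten Cate et al. [7] showed, using polynomial interpolation, that homomorphism counts from finitely many structures are no more useful than existence tests for properties closed under homomorphic equivalence. An HRGCN with two or more layers can recover counts from infinitely many trees, so that result does not apply directly. Nor can negation be removed in general when rewriting queries over views [2, 11]. Our weights $w$ play the part of the parity gadgets of Cai, Fürer, and Immerman [6], and degree tables are a variant of the degree matrices used for graph coverings [9].

*Shortcutting.* Inverse Ackermann trade-offs for interval and tree queries are classical; see Yao [17] and Alon and Schieber [3]. We use them as a black box. Theorem 2 adds the reductions in both directions and the exact numbers of layers at which the regimes change.

## 8 Conclusion and Future Work

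For projection-free tree-shaped rules and queries closed under homomorphisms, peeling gives the exact number of layers that an HRGCN needs. For self-join-free queries, quadratically many rules retain the depth guarantee of GNNQ, and Theorem 2 gives the worst-case number of rules for every larger fixed depth.

Three questions remain open. First, the upper bound of Theorem 2 uses self-join-freeness only to ensure that at most $k$ atoms are mapped to missing facts. We do not know whether polynomially many rules suffice when many atoms can share one missing fact. Second, our proof of Theorem 1 does not cover rules with cyclic bodies. Third, our results concern expressiveness, and it remains to be tested whether rule sets with few peeling rounds also train better.
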